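# Estimating Racial Disparities When Race and Names Both Affect the Outcome: Minimax Rates for Low-Rank, Race-Blind Name Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When race is not recorded, disparities are usually estimated from Bayesian Improved Surname Geocoding (BISG) probabilities. Weighting by these probabilities presumes that race has no direct effect on the outcome. Using surnames as instruments presumes that names have none, or that they act through a known summary. We allow both effects. Race may act arbitrarily in each location, and the surname adds a term that is common to all races and has rank $d$ as a function of surname and location, with unknown factors. We keep the assumptions behind BISG and require racial shares to be bounded away from zero. For every such Census table, we determine the minimax error from $N$ records up to factors polynomial in $d$ and $\log N$, however many surnames and locations there are. Under density conditions on the racial compositions of surnames and locations, the answer becomes explicit. With two racial groups and fixed $d$, the rate is $N^{-1/(4d+1)}$ up to a logarithmic factor. With $K$ groups, uniformly consistent estimation is possible if and only if $d=o\{(\log N)^{K-1}\}$. Under the same conditions we find the exact identification boundary for name effects of infinite rank. For two groups with the same gap in every location, root-$N$ estimation is possible for fixed $d$, and two-sided density bounds give a sharp threshold for growing $d$.

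***Keywords*** BISG • name-based discrimination • invalid instruments • interactive fixed effects • minimax estimation

## 1 Introduction

Lenders, tax authorities and election officials are often asked to measure racial disparities in records that omit race. They commonly use Bayesian Improved Surname Geocoding (BISG), which converts a surname and an address into race probabilities (Elliott et al., 2009). These probabilities continue to improve (e.g., Chasalow et al., 2026). But even exact probabilities leave the disparity only partially identified (Kallus et al., 2022; Elzayn et al., 2025).

Point estimates have therefore relied on one of two exclusion restrictions. The weighting estimator is valid if race is unrelated to the outcome given name and location (Chen et al., 2019). McCartan et al. (2024) assume instead that the name is unrelated to the outcome given race and location, and use surnames as instruments. Kurbucz (2026) imposes a similar restriction on a calibrated score.

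McCartan et al. single out name-based discrimination as a main threat to their approach. Their remedy requires the analyst to specify the summary of the surname through which it acts. Yet experiments show that names change decisions, and by different amounts for different decision makers (Bertrand and Mullainathan, 2004; Kline et al., 2022). An analyst seldom knows which names are penalized, or where.

We ask how well disparities can be estimated when race and names both matter and the name effects are unknown. In our model, introduced in Section 2, names act through $d$ unknown scores whose influence varies arbitrarily across locations. The scores may depend on the racial composition of the name, so a discriminator is allowed to know the Census surname table. Their contribution is assumed to be additive and not to depend on the person's true race.

The source of identification is Bayes' rule. What a surname reveals about race changes with the neighborhood, in a way that no finite set of name scores can reproduce everywhere. A few scores can nevertheless reproduce it very accurately across similar neighborhoods. Section 3 works out the consequences, under the BISG assumptions and an overlap condition:

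- For every Census table, one quantity computed from the table gives the minimax error up to factors polynomial in $d$ and $\log N$. No surname or location needs to appear twice in the sample (Theorem 3.3).
- Under density conditions on the table, every finite rank is identified. We also give a necessary and sufficient condition for classes of infinite rank (Theorem 3.2).
- Under the same conditions, the rate for two groups is $N^{-1/(4d+1)}$ up to logarithms. For $K$ groups, consistency is possible exactly when $d=o\{(\log N)^{K-1}\}$, and the largest rank that permits a nearly root-$N$ rate grows exponentially in $K$ (Theorem 3.4).
- For two groups with a constant gap and a sufficiently varied table, a simple spectral estimator is root-$N$ consistent. Under two-sided density bounds it tolerates the largest possible rank, including the leading constant (Theorem 3.5).

The closest ideas come from two literatures. Work on invalid instruments, reviewed by Kang et al. (2024), allows direct effects that are uncorrelated with instrument strength (Kolesár et al., 2015) or constant across environments (Spiller et al., 2019). We assume neither. Panel models with interactive fixed effects allow an unknown low-rank term (Bai, 2009; Moon and Weidner, 2015; Armstrong et al., 2022). Those papers study complete panels with common slopes and regressors that are far from low rank. Here almost all cells may be empty, each location has its own slope, and the regressor is nearly of low rank. We know of no earlier minimax rates for this setting.

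Our estimator aggregates pairwise estimates in the manner of Cai and Low (2004) and Juditsky and Nemirovski (2020). Its risk is described by a modulus in the spirit of Donoho and Liu (1991). Section 4 discusses implications and limitations. All proofs are in the appendix.

## 2 Limits of the Existing Methodology

### 2.1 Setup

We observe $N$ i.i.d. records $(Y,S,G)$, consisting of an outcome $Y\in[0,1]$, a surname $S$ and a location $G$. Any other covariates used by BISG are absorbed into $G$. Race $R\in\{1,\dots,K\}$ is unobserved, with $K\ge2$. The targets are $\theta_r=\mathbb E[Y\mid R=r]$.

Let $\mu$ and $\nu$ be the laws of $S$ and $G$, which may be discrete or continuous. Put $q_r=\mathbb P(R=r)$. The *compositions* of a surname and of a location are the vectors
$$x_s=\mathbb P(R=\cdot\mid S=s),\qquad \pi_g=\mathbb P(R=\cdot\mid G=g).$$
We also write $z_{gr}=\pi_{gr}/q_r$. Two assumptions hold throughout.

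**Assumption BISG** (Accurate probabilities). *The laws of $(R,S)$ and $(R,G)$, together called the table, are known, and $S\perp G\mid R$.*

**Assumption OV** (Overlap). *For some $\kappa>0$, all entries of $x_s$ and $\pi_g$ are at least $\kappa$.*

The first combines Assumptions ACC and CI-SG of McCartan et al. It implies that $(S,G)$ has density $\langle x_s,z_g\rangle$ with respect to $\mu\otimes\nu$, and that
$$P_r(s,g):=\mathbb P(R=r\mid S=s,G=g)=\frac{x_{sr}z_{gr}}{\langle x_s,z_g\rangle}.$$
By Assumption OV, both $z_{gr}$ and $\langle x_s,z_g\rangle$ lie in $[\kappa,1/\kappa]$.

Let $m_r(s,g)=\mathbb E[Y\mid R=r,S=s,G=g]$. The observable regression of $Y$ on $(S,G)$ is $\bar m=\sum_rP_rm_r$.

### 2.2 Confounding of Race Effects and Name Effects

The weighting estimator takes $m_r(s,g)$ to be free of $r$. The instrumental approach takes it to be free of $s$. The smallest linear model containing both is
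$$m_r(s,g)=a_r(g)+L(s,g),\qquad \int L(s,g)\,d\mu(s)=0. \tag{1}$$
The centering is a normalization, under which $a_r\in[0,1]$ and $|L|\le1$. We call $L$ the *name effect*. It is *race-blind* because it does not depend on $r$.

Define $\Sigma_g=\mathbb E[\operatorname{diag}(P)-PP^\top\mid G=g]$. Since $q_r\theta_r=\mathbb E[P_rm_r]$, and $L$ cancels from $m_r-\bar m$,
$$\theta_r=\frac{\mathbb E[P_rY]}{q_r}+\frac1{q_r}\int(\Sigma_ga(g))_r\,d\nu(g). \tag{2}$$
This is the bias formula of Chen et al. (2019), specialized to (1). The first term is the limit of the weighting estimator. The second depends only on the racial contrasts in $a(g)$, because $\Sigma_g\mathbf 1=0$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mu)$, with norm $\|\cdot\|$. A racial contrast $\delta\in\mathbf 1^\perp$ at location $g$ produces the following pattern across surnames:
$$(F_g\delta)(s)=\langle P(s,g),\delta\rangle-\int\langle P(s',g),\delta\rangle\,d\mu(s').$$
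If $L$ is unrestricted, the name effect $L(\cdot,g)=F_g\delta$ produces the same pattern, and (2) is not identified. Some restriction on $L$ is therefore necessary.

**Assumption LR** (Name effect of rank $d$). *For unknown bounded functions $b_j$ and $c_j$,*
$$L(s,g)=\sum_{j=1}^d b_j(s)\,c_j(g).$$

Let $\mathcal M_d$ be the set of populations that have the given table and satisfy (1) and Assumption LR. Surname exclusion is the case $d=0$. From now on, $d\ge1$.

For example, suppose some applications are decided in person, where race matters and the name adds nothing. The rest are decided on paper, by a reviewer who sorts names into $d+1$ perceived categories using any fixed, possibly random, rule. Applications are assigned to the two routes at random within each location. The share decided on paper, and the treatment of each category, may vary freely across locations. This population belongs to $\mathcal M_d$ and in general violates both exclusion restrictions.

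Race-blindness cannot simply be dropped. Starting from $m\equiv1/2$, add $\alpha x_{s2}/x_{s1}$ to $m_1$ and subtract $\alpha z_{g1}/z_{g2}$ from $m_2$, for a small $\alpha>0$. Then $\bar m$ is unchanged, while $\theta_1$ rises by $\alpha q_2/q_1$. A single name score acting on a single race can thus destroy identification.

## 3 The Proposed Methodology

### 3.1 Identification

The first result applies to finite tables.

**Theorem 3.1** (Identification outside $2d$ compositions). *Suppose no nonzero homogeneous polynomial of degree $2d+1$ vanishes almost surely at $x_S$. Then two populations in $\mathcal M_d$ with the same law of $(Y,S,G)$ have the same $m_r(s,g)$ almost everywhere, except on a set of locations with at most $2d$ distinct compositions.*

For $K=2$, the hypothesis asks for $2d+2$ surnames with distinct compositions. The ambiguity in $\theta_r$ is at most the share of group $r$ living in the exceptional locations. It disappears under the following idealization of a fine table.

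**Assumption REG** (Regular table). *The composition $\pi_G$ has a bounded density on the simplex. The laws of $x_S$ and $\pi_G$ each dominate a positive multiple of Lebesgue measure on some ball in the simplex.*

Given positive numbers $\varepsilon_1,\varepsilon_2,\dots$, let $\mathcal M(\varepsilon)$ consist of the populations satisfying (1) in which, for every $d$, the name effect is within $\varepsilon_d$ in $L^2(\mu\otimes\nu)$ of a function of rank at most $d$.

**Theorem 3.2** (Identification boundary). *Under Assumption REG, the vector $\theta$ is identified throughout $\mathcal M(\varepsilon)$ if and only if*
$$\liminf_{d\to\infty}\ d^{-1/(K-1)}\log\varepsilon_d=-\infty .$$
*In that case $a$ and $L$ are also identified. In particular, they are identified among all populations satisfying (1) with a name effect of finite, unknown rank.*

No genericity condition is placed on the name scores. Within these classes, the name effect can be separated from the race effect without observing anyone's race.

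### 3.2 A Nearly Minimax Estimator for Every Table

We study the minimax risk
$$\mathfrak R_d(N)=\inf_{\hat\theta}\ \sup_{\mathcal M_d}\ \mathbb E\max_r|\hat\theta_r-\theta_r|.$$
For a subspace $B\subset\mathcal H$ of name scores, define
$$\sigma_B(g)=\min_{\delta\perp\mathbf 1,\ |\delta|=1}\operatorname{dist}(F_g\delta,B)\in[0,1].$$
This is the strength that surnames retain as instruments at $g$ after controlling for $B$. Let
$$\rho_d(n)=\sup_{\dim B\le2d}\ \sup_{\tau>0}\ \min\left\{\nu(\sigma_B\le\tau),\ \frac1\tau\sqrt{\frac{\nu(\sigma_B\le\tau)}{n}}\right\}. \tag{3}$$
The first term in the minimum is the population share of the locations with weak instruments. The second is the largest shift in the target that sampling noise can conceal there. The dimension is $2d$ because two competing populations may use different scores.

The estimator of $\theta_r$ has three steps. Put $n=N/(d\log^{K+1}N)$ and $\tau_0=\{n\rho_d(n)\}^{-1/2}$.

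**Reducing the surnames.** Let $\mathcal P\subset\mathcal H$ be the centered polynomials in $x_s$ of degree at most $C\log N$. Choose a finite family $\mathfrak B$ of subspaces of $\mathcal P$, each of dimension at most $d$, such that the unit ball of any subspace of $\mathcal P$ of dimension at most $d$ lies within $N^{-2}$ of some member.

**Estimating for each pair.** For $B,B'\in\mathfrak B$, let $\tilde F_g$ be $F_g$ followed by projection onto the orthogonal complement of $B+B'$ in $\mathcal P$. Set
$$w(\cdot,g)=q_r^{-1}\tilde F_g(\tilde F_g^*\tilde F_g)^{-1}\Sigma_ge_r\quad\text{if }\sigma_{B+B'}(g)>\tau_0,$$
and $w(\cdot,g)=0$ otherwise. Let $T(B,B')$ be a median-of-means estimate of the expectation of
$$U=Y\left\{\frac{P_r(S,G)}{q_r}+\frac{w(S,G)}{\langle x_S,z_G\rangle}\right\}. \tag{4}$$

**Aggregating.** Report $\hat\theta_r=\min_B\max_{B'}T(B,B')$, truncated to $[0,1]$.

The name scores themselves are never estimated. Because the weights lie in $\mathcal P$, only the projections of the scores onto this small space matter.

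**Theorem 3.3** (Minimax risk). *For every table satisfying Assumptions BISG and OV, all $d\ge1$ and all $N\ge3$,*
$$\frac cd\,\rho_d(N)\ \le\ \mathfrak R_d(N)\ \le\ C\,\rho_d\!\left(\frac{N}{d\log^{K+1}N}\right),$$
*where $c,C>0$ depend only on $K$ and $\kappa$. For every population in $\mathcal M_d$, the error $\max_r|\hat\theta_r-\theta_r|$ is at most the right-hand side with probability at least $1-N^{-2}$.*

By (3), $\rho_d(N/t)\le\sqrt t\,\rho_d(N)$ for $t\ge1$. The two bounds thus differ by a factor of at most $Cd^{3/2}\log^{(K+1)/2}N$, whatever the numbers of surnames and locations.

The theorem gives a finite-sample confidence interval $I_d$ for $\theta_r$. If the rank is unknown but at most $N$, choose a point of $I_j\cap\dots\cap I_N$ for the smallest $j$ at which this intersection is nonempty. This is Lepski's familiar rule. With probability at least $1-1/N$, its error is at most twice the bound for the true rank.

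### 3.3 The Cost of Unknown Name Effects

**Theorem 3.4** (Rates). *Suppose Assumption REG holds, and put $k=K-1$.*

*(a) If $K=2$ and $d$ is fixed, then for constants depending on $d$ and the table,*
$$cN^{-1/(4d+1)}\le\mathfrak R_d(N)\le C\,(N^{-1}\log^3N)^{1/(4d+1)} .$$

*(b) For all $d\ge1$ and $N\ge3$, with constants depending only on the table,*
$$c\exp\!\left(-\frac{C\log N}{d^{1/k}}\right)\le\mathfrak R_d(N)\le C\exp\!\left(-\frac{c\log N}{d^{1/k}}\right).$$
*Hence $\mathfrak R_{d_N}(N)\to0$ if and only if $d_N=o\{(\log N)^{K-1}\}$.*

*(c) Fix $d$. If $4d\le k$ or $4d<2^{\lfloor k/2\rfloor}$, then $\mathfrak R_d(N)=N^{-1/2+o(1)}$. If $2d\ge\binom{k+\lfloor k/2\rfloor}{k}$, then $\mathfrak R_d(N)\ge cN^{-1/2+c}$ for some $c>0$.*

The exponent in (a) has a simple origin. On locations whose compositions lie in an interval of length $t$, a Taylor expansion with $2d$ terms imitates a race effect with error $t^{2d}$. About $Nt$ records come from these locations. The imitation is therefore undetectable while $Nt^{4d+1}$ is small, and it moves the target by an amount of order $t$. The upper bound shows that no other imitation does substantially better.

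Parts (b) and (c) show that additional racial groups improve the rate, because compositions then vary in more directions. With six groups and a regular table, one unknown name score costs nothing in the exponent. With two groups, it slows the rate to $N^{-1/5}$.

The upper bound in (a) also has a version for finite tables. Suppose there are $2d+2$ distinct surname compositions, and each interval of location compositions of length $\ell$ holds a population share of at most $C(\ell+\eta)$. The same proof then gives that bound with an added term $C\eta$.

### 3.4 Two Groups with a Constant Gap

Let $K=2$, and suppose $a_1(g)-a_2(g)=\Delta$ for all $g$. The baseline $a_2(g)$ remains arbitrary. Write $\mathfrak R_d^{\rm const}(N)$ for the minimax risk in this submodel of $\mathcal M_d$.

Take the singular value decomposition of the centered BISG probability in $L^2(\mu\otimes\nu)$:
$$P_1(s,g)-\int P_1(s',g)\,d\mu(s')=\sum_{j\ge1}\lambda_j\phi_j(s)\psi_j(g). \tag{5}$$
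For $i,j\le2d+1$, let $\hat M_{ij}$ be the sample mean of $Y\phi_i(S)\psi_j(G)/\langle x_S,z_G\rangle$. Choose $\hat\Delta\in[-1,1]$ to minimize the $(d+1)$th singular value of $\hat M-\Delta\operatorname{diag}(\lambda_1,\dots,\lambda_{2d+1})$. Substitute $\hat\Delta$ and the sample mean of $P_rY$ into (2).

**Theorem 3.5** (Root-$N$ estimation and a sharp threshold).

*(a) If $\lambda_{2d+1}>0$, this estimator has risk at most $Cd/(\lambda_{2d+1}\sqrt N)$ in the constant-gap model, where $C$ depends only on $\kappa$.*

*(b) Suppose $u=x_{S1}/x_{S2}$ and $v=z_{G2}/z_{G1}$ are supported on intervals $[u_-,u_+]$ and $[v_-,v_+]$, with densities bounded above and away from zero there. Define*
$$\Gamma=\frac{(u_-+v_+)(u_++v_-)}{(u_-+v_-)(u_++v_+)},\qquad \chi=\pi\,\frac{I(\Gamma^{-1/2})}{I(\sqrt{1-1/\Gamma})},\qquad I(t)=\int_0^{\pi/2}\!\frac{d\varphi}{\sqrt{1-t^2\sin^2\varphi}} .$$
*If $\limsup d_N/\log N<1/(4\chi)$, the estimator is uniformly consistent. If $\liminf d_N/\log N>1/(4\chi)$, then $\liminf\mathfrak R^{\rm const}_{d_N}(N)>0$.*

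The constant $\chi$ is the decay exponent of the Zolotarev numbers of two intervals (see Beckermann and Townsend, 2017). For large $\Gamma$ it is approximately $\pi^2/\log(16\Gamma)$. Wider ranges of surname and neighborhood odds therefore raise the tolerable rank.

## 4 Discussion

Neither exclusion restriction is needed for consistent estimation. Given accurate BISG probabilities, overlap and a regular table, it suffices that the name effect be race-blind and of finite rank. The price is a sample size that grows exponentially in $d^{1/(K-1)}$ at any fixed, small error, and no estimator avoids it.

### 4.1 Recommendations for Practitioners

- **Examine the table first.** The quantities $\rho_d$ and $\lambda_{2d+1}$ involve no outcome data. They show in advance how much protection against name effects a study can afford.
- **Report results for several small ranks.** As a rough illustration, if both odds in Theorem 3.5 range over $[e^{-4},e^4]$, then $\chi\approx1.05$. With 17 million records, the asymptotic threshold is near $d=4$.
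- **Allow for sensitivity to the rank assumption.** Suppose $K=2$, the table is regular, and Assumption LR holds only up to a small uniform error $\varepsilon$. Then two populations with the same observable law can have targets that differ by $c\varepsilon^{1/(2d)}$. This follows by absorbing the remainder of Lemma A.3 into the first population in (6).

### 4.2 Future Research

Several gaps remain. For $K\ge3$, we have evaluated the exponent of $\rho_d$ only up to a constant factor, outside the nearly root-$N$ range. The upper and lower bounds differ by logarithms. The general estimator searches a family of quasi-polynomial size for fixed $d$, although the estimator in Section 3.4 is cheap to compute.

Our results also take the BISG probabilities to be correct. They do not cover name effects that differ by race, such as those produced by unrecorded ethnic subgroups. An empirical validation with self-reported race would show how closely real outcomes approach the worst cases found here.

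## Appendix A: Proofs

Throughout, $k=K-1$, and the constants $c,C$ may change from line to line. Since $P_r\ge\kappa^3$, we have $\delta^\top\Sigma_g\delta\ge\kappa^3|\delta|^2$ for $\delta\perp\mathbf 1$. Also $|F_g\delta|\le2|\delta|$ pointwise.

### A.1 Constructing Imitations

The first lemma is the usual maximal-volume construction of a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma A.1.** *Suppose the functions $f_g\in\mathcal H$, $g\in A$, are bounded in norm and lie within $\tau$ of a subspace $B$ of dimension at most $D$. Then there are at most $D$ locations $g_i\in A$ and coefficients $|c_i(g)|\le2$ such that*
$$\Big\|f_g-\sum_ic_i(g)f_{g_i}\Big\|\le(1+2D)\tau\qquad(g\in A).$$

*Proof.* Among the projections $\Pi_Bf_g$, choose a basis of their span whose determinant is at least half the supremum in absolute value. By Cramer's rule, $\Pi_Bf_g=\sum_ic_i(g)\Pi_Bf_{g_i}$ with $|c_i(g)|\le2$. Apply the triangle inequality. ∎

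**Lemma A.2.** *Let $\nu(A)>0$, and let $\delta_g\perp\mathbf 1$ be unit vectors with $(\Sigma_g\delta_g)_r\ge c_0>0$ on $A$. Suppose $L^+$ and $L^-$ have rank at most $d$, are bounded by $M\ge1$ for $g\in A$, and satisfy*
$$\int_A\|F_g\delta_g-L^+(\cdot,g)-L^-(\cdot,g)\|^2\,d\nu\le\tau^2\nu(A).$$
*Then $\mathfrak R_d(N)\ge c\min\{\nu(A)/M,\ \tau^{-1}\sqrt{\nu(A)/N}\}$, where $c$ depends only on $K,\kappa,c_0$.*

*Proof.* Take binary outcomes with means
$$m^0_j=\tfrac12+\alpha\mathbf 1_AL^+,\qquad m^1_j=\tfrac12+\alpha\mathbf 1_A\Big\{\delta_{gj}-\int\langle P,\delta_g\rangle\,d\mu-L^-\Big\}, \tag{6}$$
where $\alpha=c'\min\{1/M,\ (\tau^2N\nu(A))^{-1/2}\}$. For small $c'$, both populations belong to $\mathcal M_d$ and have means in $[1/4,3/4]$.

Their observable regressions differ by $\alpha\mathbf 1_A(F_g\delta_g-L^+-L^-)$. The Kullback–Leibler divergence between the two samples is therefore at most $CN\alpha^2\tau^2\nu(A)\le1/2$.

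By (2) and the Cauchy–Schwarz inequality, the values of $\theta_r$ differ by at least $\alpha\nu(A)(c_0-C\tau)$. If $\tau\le c_0/(2C)$, Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) proves the claim. Otherwise the claimed bound is at most a multiple of $N^{-1/2}$, and it follows by comparing two constant outcome means. ∎

**Lemma A.3.** *Assume REG. Fix $r$, and let $\delta$ be the unit vector in the direction of $e_r-\mathbf 1/K$, so that $(\Sigma_g\delta)_r\ge c$. For each $t\in(0,1/2]$ there is a set $A_t$ with $\nu(A_t)\ge ct^k$ on which $F_g\delta$ is a series of rank-one functions of $(s,g)$, indexed by multi-indices $\gamma\in\mathbb N_0^k$. For every $j\ge0$, the terms with $|\gamma|\ge j$ have total absolute value at most $Ct^j$.*

*Proof.* Let $\pi^0$ be the center of the ball for $\pi_G$ in Assumption REG. As a function of the first $k$ coordinates of $\pi_g$, the quantity $(F_g\delta)(s)$ is holomorphic and bounded on a polydisc of some radius $\eta_0$ about $\pi^0$, uniformly in $s$. Its Taylor coefficients are functions of $s$ bounded by $C\eta_0^{-|\gamma|}$.

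Let $A_t$ be the set on which these coordinates are within $t\eta_0/k$ of those of $\pi^0$. There are at most $k^i$ terms of degree $i$, so on $A_t$ they sum in absolute value to at most $Ct^i$. Sum over $i\ge j$. ∎

The number of terms with $|\gamma|<j$ is $\binom{j-1+k}{k}\le j^k$.

### A.2 Limits on Imitation

**Lemma A.4.** *Let $D\ge1$, and suppose no nonzero homogeneous polynomial of degree $D+1$ vanishes almost surely at $x_S$. If $\dim B\le D$ and $\tau\ge0$, the compositions of the locations with $\sigma_B\le\tau$ are covered by $D$ closed balls of radius $C\tau^{1/D}$. The constant depends only on $D$ and the table.*

*Proof.* Suppose $g_0,\dots,g_D$ are such locations, with compositions pairwise at least $\eta$ apart. Write $z_i=z_{g_i}$, and let $\delta_i$ attain $\sigma_B(g_i)$.

The $D+1$ vectors $\Pi_BF_{g_i}\delta_i$ are linearly dependent. Hence, for some unit vector $(c_i)$ and some constant $b$,
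$$\Big\|\sum_ic_i\langle P(\cdot,g_i),\delta_i\rangle-b\Big\|\le(D+1)\tau .$$
Clear the denominators, writing $\circ$ for the entrywise product. This gives the homogeneous polynomial
$$Q(x)=\sum_ic_i\langle x,z_i\circ\delta_i\rangle\prod_{j\ne i}\langle x,z_j\rangle-b\prod_j\langle x,z_j\rangle$$
of degree $D+1$, whose $L^2(\mu)$ norm is at most $C\tau$. By the hypothesis and the equivalence of norms in finite dimensions, $|Q|\le C\tau$ on the unit sphere of $\mathbb R^K$.

Choose $i$ with $|c_i|\ge(D+1)^{-1/2}$. On the hyperplane $z_i^\perp$, the polynomial $Q$ is $c_i$ times a product of $D+1$ linear forms. Their norms on that hyperplane are
$$\operatorname{dist}(z_i\circ\delta_i,\mathbb Rz_i)\ge\kappa\qquad\text{and}\qquad\operatorname{dist}(z_j,\mathbb Rz_i)\ge c\eta\quad(j\ne i).$$
The second inequality holds because the $z_j$ are bounded and satisfy $\langle q,z_j\rangle=1$.

By compactness, a product of $D+1$ linear forms of unit norm has maximum absolute value at least $c$ on the unit sphere. Thus $\eta^D\le C\tau$. A maximal set of compositions that are pairwise more than $(C\tau)^{1/D}$ apart therefore has at most $D$ members. They supply the centers of the balls. ∎

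For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients.

**Lemma A.5.** *Assume REG. There are coordinates $y_g\in[-1,1]^k$ for $\pi_g$, with bounded density, that have the following property. Let $0<\beta<1$, $0<\tau\le1$, $D\ge1$ and $\dim B\le D$. Then $\{\sigma_B\le\tau\}$ is a union of $k$ pieces. For each piece and each $j\ge1$, every space of polynomials of degree at most $j$ and dimension greater than $2D$ contains a polynomial $Q$ with*
$$\|Q\|_1=1,\qquad|Q(y_g)|\le D\,C_\beta^{\,j}\,\tau^\beta\ \text{ on that piece}.$$
*The constant $C_\beta$ depends only on $\beta$ and the table.*

*Proof.* **Coordinates.** Write $x=x^0+\iota\sum_{i\le k}\omega_i(e_i-e_K)$ with $\omega\in[-1,1]^k$. Choose $x^0$ and $\iota$ so that this cube lies in the ball for $x_S$ in Assumption REG. Then
$$\langle x,z\rangle=\langle x^0,z\rangle(1+\langle\omega,y\rangle),\qquad y_i=\iota\,\frac{z_i-z_K}{\langle x^0,z\rangle}.$$
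Shrink $\iota$ so that $\sum_i|y_i|\le1/2$ for all locations. The map $\pi\mapsto y$ is projective and has a smooth inverse on the relevant compact set. Hence $y_G$ has a bounded density.

Since $\langle P,\delta\rangle$ is the derivative of $\log\langle x,z\circ e^{t\delta}\rangle$ at $t=0$,
$$F_g\delta=\text{constant}+\frac{\langle\omega,\xi\rangle}{1+\langle\omega,y_g\rangle}, \tag{7}$$
where $\xi$ is the corresponding derivative of $y$. It vanishes only if $\delta\propto\mathbf 1$. By compactness, $c\le|\xi|\le C$ for unit vectors $\delta\perp\mathbf 1$.

For $g$ with $\sigma_B(g)\le\tau$, take a minimizing $\delta_g$ and the corresponding $\xi_g$. Define the functional $\ell_g(H)=\xi_g\cdot\nabla H(y_g)$ on polynomials $H$. For $\gamma\ne0$, the coefficient of $\omega^\gamma$ in (7) is
$$\pm\frac{(|\gamma|-1)!}{\gamma!}\,\ell_g(y^\gamma),$$
and the numerical factor is at least $1/|\gamma|$.

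**Taylor coefficients.** Apply Lemma A.1 to $f_g=F_g\delta_g$, and put
$$h=\frac{f_g-\sum_ic_i(g)f_{g_i}}{1+2D}.$$
By Assumption REG, $h$ has $L^2$ norm at most $C\tau$ on the cube. By (7), its homogeneous part of degree $i\ge1$ is bounded by $C2^{-i}$ on the complex unit polydisc. Its Taylor polynomial of degree $J=\lceil\log_2(1/\tau)\rceil$ is therefore within $C\tau$ of $h$ there, and has $L^2$ norm at most $C\tau$ on the cube.

By Laplace's integral formula, the Legendre polynomial of degree $i$ has modulus at most $(|\zeta|+\sqrt{1+|\zeta|^2})^i\le e^{i|\zeta|}$ at $\zeta\in\mathbb C$. Expand the Taylor polynomial in products of Legendre polynomials and apply Cauchy–Schwarz. On the polydisc of radius $\epsilon\le1$, this gives
$$|h|\le C\tau(J+1)^ke^{\epsilon J}.$$
For $\epsilon$ small enough, depending on $\beta$, the right side is at most $C_\beta\tau^\beta$. Cauchy's estimates now give
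$$\Big|\ell_g(H)-\sum_ic_i(g)\ell_{g_i}(H)\Big|\le D\,C_\beta^{\,j}\tau^\beta\|H\|_1\qquad(\deg H\le j+1). \tag{8}$$

**Removing the direction.** Let the $l$th piece consist of the locations at which $|\xi_{gl}|$ is the largest coordinate of $\xi_g$ in absolute value, so that $|\xi_{gl}|\ge c$. The equations $\ell_{g_i}(Q)=\ell_{g_i}(y_lQ)=0$ impose at most $2D$ linear conditions. They therefore have a solution with $\|Q\|_1=1$ in the given space. By the product rule,
$$\xi_{gl}\,Q(y_g)=\ell_g(y_lQ)-y_{gl}\,\ell_g(Q).$$
Both terms on the right are bounded by (8). ∎

**Corollary A.6.** *Under Assumption REG, if $\dim B\le2d$ and $0<\tau\le1$, then $\nu(\sigma_B\le\tau)\le C\tau^{c/d^{1/k}}$. The constants do not depend on $d$.*

*Proof.* Apply Lemma A.5 with $D=2d$, $\beta=1/2$, and all polynomials of degree at most $j=\lceil k(4d)^{1/k}\rceil$. Their space has dimension $\binom{j+k}{k}>4d$.

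The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $V\subset\mathbb R^k$, a set $E\subset V$ of positive measure and a polynomial $Q$ of degree at most $j$,
$$\sup_V|Q|\le(4k|V|/|E|)^j\sup_E|Q|.$$
For $V=[-1,1]^k$, the Legendre bound above and Cauchy's estimates also give $\|Q\|_1\le C^j\sup_V|Q|$. Each piece thus has measure at most $C(d\tau^{1/2})^{1/j}$. Finally, $d^{1/j}$ is bounded. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

Suppose $(a,L)$ and $(a',L')$ give the same $\bar m$. Let $\delta_g$ be the projection of $a(g)-a'(g)$ onto $\mathbf 1^\perp$. Centering over surnames gives, for almost every $g$,
$$F_g\delta_g=L'(\cdot,g)-L(\cdot,g). \tag{9}$$
Where $\delta_g=0$, the difference $m_r-m'_r$ is free of $r$. It then equals $\bar m-\bar m'=0$.

*Theorem 3.1.* Let $B$ be spanned by the centered scores of both populations, so that $\dim B\le2d$. By (9), $\delta_g\ne0$ implies $\sigma_B(g)=0$. Apply Lemma A.4 with $D=2d$ and $\tau=0$. ∎

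*Theorem 3.2, sufficiency.* Let $B$ be spanned by the centered scores of the rank-$d$ approximations to $L$ and $L'$. By (9), $\int|\delta_g|^2\sigma_B(g)^2d\nu\le4\varepsilon_d^2$. If $\varepsilon_d\le1$ and $t>0$, Markov's inequality and Corollary A.6 give
$$\nu(|\delta_g|>t)\le\nu(\sigma_B\le\sqrt{\varepsilon_d})+\frac{4\varepsilon_d}{t^2}\le C\varepsilon_d^{\,c/d^{1/k}}+\frac{4\varepsilon_d}{t^2}.$$
The right side tends to zero along a subsequence, so $\delta_g=0$ almost everywhere. Thus $m=m'$, and the centering in (1) determines $a$ and $L$. Any two populations of finite rank belong to a common class $\mathcal M(\varepsilon)$ that satisfies the condition.

*Necessity.* If the condition fails, there is $M\ge1$ with $\varepsilon_d\ge\exp(-Md^{1/k})$ for all $d$. Take $\delta$ and $A_t$ from Lemma A.3 with $t=e^{-2M}$. Form the populations (6) with $L^+=F_g\delta$, $L^-=0$ and a small fixed $\alpha$. They have the same observable law, and by (2) they have different values of $\theta_r$.

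The second population has no name effect. For the first, put $j=\lfloor d^{1/k}\rfloor\ge d^{1/k}/2$. Its name effect is within $C\alpha t^j$ of a function of rank at most $j^k\le d$. If $C\alpha\le1$, this distance is at most $\varepsilon_d$ for every $d$. Both populations therefore lie in $\mathcal M(\varepsilon)$. ∎

### A.4 Proof of Theorem 3.3

**Lower bound.** Fix $B$ with $\dim B\le2d$ and $\tau>0$. On $\{\sigma_B\le\tau\}$, choose minimizing vectors $\delta_g$ measurably. We have $|\Sigma_g\delta_g|\ge\kappa^3$. After changing signs, there are therefore an index $r$ and a subset $A$, with $\nu(A)\ge\nu(\sigma_B\le\tau)/K$, on which $(\Sigma_g\delta_g)_r\ge\kappa^3/\sqrt K$.

Apply Lemma A.1 to $F_g\delta_g$ on $A$, and split the resulting sum into two sums of at most $d$ terms. Each is bounded by $4d$, and the approximation error is at most $5d\tau$. Apply Lemma A.2 and take the supremum over $B$ and $\tau$.

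**Upper bound.** Write $\rho=\rho_d(n)$. Taking $\tau=1$ in (3) shows that $\min(1,n^{-1/2})\le\rho\le1$. The claim is trivial if $n$ is below a fixed constant, so assume it is not. Then $d\le N$ and $\tau_0\ge N^{-1/2}$.

*Size of the search.* The series $1/t=\kappa\sum_{i\ge0}(1-\kappa t)^i$ converges geometrically on $[\kappa,1/\kappa]$. With a large enough constant in the degree of $\mathcal P$, we obtain
$$\operatorname{dist}(F_g\delta,\mathcal P)\le N^{-2}|\delta|,\qquad\dim\mathcal P\le C\log^{K-1}N.$$
Take for $\mathfrak B$ the spans of at most $d$ points from an $(N^{-2}/\sqrt d)$-net of the unit ball of $\mathcal P$. Approximating an orthonormal basis shows that $\mathfrak B$ has the required property. The usual volume bound gives $\log|\mathfrak B|\le Cd\log^KN$.

The functions $\Pi_{\mathcal P}L(\cdot,g)$ have norm at most one and span at most $d$ dimensions. Hence some $B_*\in\mathfrak B$ is within $N^{-2}$ of all of them. Fix $B'\in\mathfrak B$, consider the pair $(B_*,B')$, and write $\sigma=\sigma_{B_*+B'}$. By (3),
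$$\nu(\sigma\le t)\le\max\{\rho,\ n\rho^2t^2\}\qquad(t>0). \tag{10}$$
In particular, $\nu(\sigma\le\tau_0)\le\rho$.

*Bias.* Where $\sigma(g)>\tau_0$, the smallest singular value of $\tilde F_g$ is at least $\sigma(g)-N^{-2}\ge\sigma(g)/2$. Thus $w$ is well defined and $\|w(\cdot,g)\|\le C/\sigma(g)$.

The function $w(\cdot,g)$ is centered, lies in $\mathcal P$, and is orthogonal to $B_*+B'$. At these locations it follows that
$$\int w\,\langle P,a(g)\rangle\,d\mu=\frac{(\Sigma_ga(g))_r}{q_r},\qquad\Big|\int wL\,d\mu\Big|\le CN^{-3/2}.$$
The denominator in (4) cancels the density of $(S,G)$. Comparing with (2) gives
$$|\mathbb EU-\theta_r|\le C\nu(\sigma\le\tau_0)+CN^{-3/2}\le C\rho .$$

*Variance.* By (10), each shell $\{2^i\tau_0<\sigma\le2^{i+1}\tau_0\}$, $i\ge0$, contributes at most $4n\rho^2$ to $\int\sigma^{-2}d\nu$. At most $C\log N$ shells are nonempty. Since $n\rho^2\ge1$, we get $\mathbb EU^2\le Cn\rho^2\log N$.

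*Aggregation.* Use $b=\lceil8\log(K|\mathfrak B|N^2)\rceil$ blocks of size $\lfloor N/b\rfloor$ in the median of means. Here $b\le Cd\log^KN\le N$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-b/8}$,
$$|T(B_*,B')-\mathbb EU|\le C\sqrt{b\,\mathbb EU^2/N}\le C\rho .$$
A union bound shows that, with probability at least $1-N^{-2}$, we have $|T(B_*,B')-\theta_r|\le C\rho$ for all $B'$ and $r$. Because $T$ is symmetric,
$$\theta_r-C\rho\le\min_BT(B,B_*)\le\min_B\max_{B'}T(B,B')\le\max_{B'}T(B_*,B')\le\theta_r+C\rho .$$
The complementary event adds at most $N^{-2}\le\rho$ to the risk. ∎

### A.5 Proof of Theorem 3.4

**Lower bounds.** Let $j\ge1$ satisfy $\binom{j-1+k}{k}\le2d$. Divide the terms of degree below $j$ in Lemma A.3 into two groups of at most $d$. Lemma A.2 then applies with $A=A_t$, $M=C$ and $\tau=Ct^j$. Taking $t=\frac12N^{-1/(2j+k)}$ gives
$$\mathfrak R_d(N)\ge cN^{-k/(2j+k)},$$
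with $c$ independent of $d$ and $j$. For (a), take $j=2d$. For (b), take $j=\lfloor(2d)^{1/k}\rfloor$. For the second statement of (c), take $j=\lfloor k/2\rfloor+1$. The bound $cN^{-1/2}$ always holds, by comparing constant outcome means.

**Upper bounds.** Suppose $\nu(\sigma_B\le\tau)\le C_1\tau^p$ for all $\tau\le1$ and $\dim B\le2d$, where $C_1\ge1$ and $0<p\le2$. Values $\tau>1$ do not increase (3), so
$$\rho_d(n)\le C_1\sup_\tau\min\{\tau^p,\ \tau^{p/2-1}n^{-1/2}\}\le C_1n^{-p/(p+2)} . \tag{11}$$
We combine this bound with Theorem 3.3.

For (a), Lemma A.4 and the bounded density give $p=1/(2d)$. Then $p/(p+2)=1/(4d+1)$.

For (b), Corollary A.6 gives $p=c/d^{1/k}$. Substitute $n=N/(d\log^{K+1}N)$ into (11). The claim follows because $d^{1/d^{1/k}}$ is bounded and $N/\log^{K+1}N\ge c\sqrt N$.

For (c), Lemma A.4 gives $\nu(\sigma_B\le\tau)\le C\tau^{k/(2d)}$. If $4d\le k$, we may therefore take $p=2$.

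Suppose instead that $4d<2^{\lfloor k/2\rfloor}$. Choose two disjoint blocks of $\lfloor k/2\rfloor$ coordinates of $y$. The multilinear polynomials in either block form a space of dimension greater than $4d$. On each piece, Lemma A.5 supplies one such polynomial per block, with unit norm and values at most $C\tau^\beta$ in absolute value.

For $\beta<1$,
$$\int_{-1}^1|\alpha_0+\alpha_1t|^{-\beta}\,dt\le C_\beta\max(|\alpha_0|,|\alpha_1|)^{-\beta}.$$
Integrate one variable at a time, retaining at each step the part of the polynomial that contains its largest coefficient. This shows that the integral of $|Q|^{-\beta}$ over the cube is bounded uniformly over multilinear $Q$ with $\|Q\|_1=1$.

The two blocks are disjoint, so Markov's inequality gives $\nu(\sigma_B\le\tau)\le C\tau^{2\beta^2}$. Use (11) with $\beta$ arbitrarily close to one. ∎

### A.6 Proof of Theorem 3.5

**(a)** Let $M=\mathbb E\hat M$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2d+1})$. The functions $\phi_i$ are centered, and $\bar m=a_2+\Delta P_1+L$. Hence $M-\Delta\Lambda$ has rank at most $d$.

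It follows that both $\hat M-\Delta\Lambda$ and $\hat M-\hat\Delta\Lambda$ have $(d+1)$th singular value at most $\|\hat M-M\|_F$. We compare them using Weyl's inequality, as in the rank arguments of Moon and Weidner (2015):
$$|\hat\Delta-\Delta|\,\lambda_{2d+1}\le2\|\hat M-M\|_F .$$
Each entry of $\hat M$ has variance at most $1/(\kappa N)$. The result follows from (2).

**(b)** We use the following case of Widom's (1964) theorem on convolution kernels with exponentially decaying Fourier transform. The $j$th eigenvalue of the kernel $\operatorname{sech}\{(t-t')/2\}$ on $L^2[-T,T]$ has logarithm
$$-j\,\pi\,\frac{I(\operatorname{sech}T)}{I(\tanh T)}\,\{1+o(1)\}.$$

We have $P_1=u/(u+v)$. Centering changes this kernel by rank one. Multiplying a kernel by functions of one variable, or changing the densities, alters its singular values only by constant factors, provided the multipliers are bounded above and away from zero in modulus. It thus suffices to consider $1/(u+v)$ with Lebesgue measure.

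A real Möbius transformation takes $[-v_+,-v_-]$ and $[u_-,u_+]$ to $[-e^T,-e^{-T}]$ and $[e^{-T},e^T]$, where invariance of the cross-ratio gives $\cosh^2T=\Gamma$. This preserves the kernel up to multipliers of the kind just described. The substitution $u=e^t$, $v=e^{t'}$ then gives Widom's kernel, again up to such multipliers. Therefore
$$j^{-1}\log\lambda_j\to-\chi . \tag{12}$$
If $\limsup d_N/\log N<1/(4\chi)$, then (12) makes the bound in (a) tend to zero.

For the converse, (5) expresses $\lambda_j\phi_j$ as the integral of a smooth kernel against $\psi_j$. As a function of $u$, it is therefore bounded in the Sobolev space $H^2$, uniformly in $j$. The interpolation inequality $\|h\|_\infty\le C\|h\|_{L^2}^{3/4}\|h\|_{H^2}^{1/4}$ gives $\|\phi_j\|_\infty\le C\lambda_j^{-1/4}$. The same argument applies to $\psi_j$. By (12),
$$\sum_j\lambda_j\|\phi_j\|_\infty\|\psi_j\|_\infty\le C\sum_j\lambda_j^{1/2}<\infty .$$

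Apply Lemma A.2 with $A$ equal to all locations and $\delta_g=(1,-1)/\sqrt2$. For $L^+$ and $L^-$, take $\sqrt2$ times the first $d$ and the next $d$ terms of (5). These are bounded independently of $d$, and we may take $\tau^2=2\sum_{j>2d}\lambda_j^2$. All the populations used in that lemma then have a constant gap.

If $\liminf d_N/\log N>1/(4\chi)$, then $N\tau^2\to0$ by (12). The lemma bounds the risk below by a positive constant. ∎
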